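# Feature Selection in a Constant Number of Passes: A Quadratic Law for Generic Sparse Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Annealed feature selection aims to read a large data matrix a few times and keep few of its columns in memory. We study the statistical price of this in the linear model with $N$ observations and $k$ relevant features among $M$. For every fixed $\eta>0$, we give an annealing algorithm that makes $O(\eta^{-2})$ passes, keeps $k^2M^\eta$ columns, and has in-sample mean squared error $\sigma^2k^2M^\eta/N$. The design and the support are arbitrary. We assume sub-Gaussian noise, a polynomially bounded signal-to-noise ratio, and *generic* coefficients: each log-magnitude has a bounded density given the other coefficients and the noise.

We then show that the quadratic cost is necessary for exact selection. Consider noiseless Gaussian designs with polynomially bounded conditioning and coefficient range, and $k\le M^{1/11}$. With a constant number of sequential passes and $\sqrt M$ bits of memory, $k^2M^\eta$ observations suffice, while $o(k^2)$ do not suffice for any algorithm. The lower bound uses no complexity assumption and holds on designs where basis pursuit needs only $O(k\log M)$ observations. Its coefficients are generic but dependent. For independent coefficients we prove a lower bound of order $k^{3/2}$.

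## 1 Introduction

When a data matrix does not fit in memory, a feature selection method must meet three demands at once.

- **Few passes.** The matrix should be read a small number of times.
- **Small working set.** Only a small fraction of its columns should be stored.
- **Correlation.** The guarantee should survive nearly collinear features, such as overlapping image filters.

Barbu, She, Ding and Gramajo [1] designed Feature Selection with Annealing (FSA) for this situation. They report a total data access of 2 to 10 times the size of the training set, with good accuracy on strongly correlated features. Their consistency theorem keeps $M$ fixed, and its schedule first fits the full model almost to convergence. They leave open the design of a fast schedule with a guarantee. Behind that problem lies a basic question: what can be selected in a few passes, by any method?

We answer this question for sparse linear models with generic coefficients. An example of such coefficients is an arbitrary vector whose nonzero entries are each perturbed at random by one percent.

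First, collinearity is not an obstacle. If the signal-to-noise ratio is polynomial in $M$, a constant number of passes reduces *any* design to $k^2M^\eta$ features that predict at the rate $\sigma^2k^2M^\eta/N$ (Theorem 2.1). No eigenvalue of the design enters the number of passes, the size of the model or the prediction error.

Second, few passes have a price even on benign designs. There are Gaussian designs, with all covariance eigenvalues at least $1/2$, on which every small-memory algorithm making a constant number of sequential passes needs order $k^2$ observations (Theorem 3.1). In the regime described in the abstract, the two results identify the sample complexity up to a factor $M^\eta$ (Corollary 3.2).

Third, the main hypotheses are needed. Without genericity, no sample size guarantees success with a fixed number of passes and small memory. With genericity, the number of passes must still grow as $\eta$ decreases, so selection has to be gradual.

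The upper bound concerns a new algorithm. We do not claim it for FSA itself.

### 1.1 Some Related Works

**Annealing and screening.** The closest successor of FSA is slow kill [2]. Its sufficient conditions on the model size involve the square of a restricted condition number. Regularized hard thresholding [3] makes this dependence linear, which is optimal for worst-case instances under a small-set expansion hypothesis [4]. Sure independence screening [5] takes one pass, but needs every relevant feature to be marginally correlated with the response.

**Arbitrary designs.** Worst-case variable selection is hard to approximate under standard assumptions [6]. Separable penalties such as the Lasso cannot in general improve on the prediction rate $N^{-1/2}$ [7]. The closest positive result is due to Chandrasekaran, Meka and Stavropoulos [8]. They obtain the rate $N^{-1/2}$ in polynomial time for an arbitrary design and a uniformly *random support*. Their coefficients are arbitrary and may have a much wider range than ours. Theorem 2.1 allows every support, randomizes the magnitudes, and uses a constant number of passes. Gaps between $k$ and $k^2$ observations for polynomial-time sparse regression appear in [9], [10], under hardness conjectures. Our gap concerns passes and memory and is unconditional.

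**Streaming.** One-pass selection from a stream of features is studied in [11], with a constant-factor approximation guarantee under weak submodularity. The works [12], [13] stream fresh observations, which is a different access model.

**Techniques.** Multiplying the sampling weight of violators is Clarkson's idea [14], and large multipliers were used to save passes in [15]. Stopping a random sample at a random time resembles correlation rounding [16], and projecting out random columns is used in [8]. Adding noise to limit what an adaptive procedure learns comes from adaptive data analysis [17]. The density assumption follows smoothed analysis [18], [19]. Our lower bound draws on pointer chasing [20], on hiding one informative item among many [21], and on Nesterov's tridiagonal chain, as used for distributed optimization in [22].

## 2 The Annealed Screening Algorithm

Let $X\in\mathbb R^{N\times M}$, $M\ge2$, have columns with $\|X_j\|\le1$, where $\|\cdot\|$ is the Euclidean norm. We observe
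$$y=X\beta^*+\varepsilon,$$
where $\beta^*$ has a fixed support $S^*$ of size $k\ge1$ and $|\beta^*_j|\le A$. For a set $D$ of features, $P_D$ is the orthogonal projection onto the span of its columns.

**Genericity.** For $\phi\ge1$, we call $\beta^*$ *$\phi$-generic* if, for every $j\in S^*$, the conditional law of $\beta^*_j$ given $\varepsilon$ and the other coefficients has a density $f$ with
$$|b|\,f(b)\le\phi\quad\text{for all } b. \tag{1}$$

**Noise level.** We are given $\nu>0$ such that, with probability at least $1-\delta$,
$$\|P_D\varepsilon\|^2\le\nu^2|D|\quad\text{for every } D. \tag{2}$$

### 2.1 Basic Algorithm Description

Each feature has a level between $0$ and $q$. A pass draws features into a working set, favoring high levels. The working set is then projected out, and features that are correlated with a noisy residual are promoted by one level. The added noise is the temperature, and it falls geometrically.

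For an integer $q\ge2$, put
$$T=q^2,\qquad \Gamma=\max(M,A/\nu),\qquad R=M^{1/q},\qquad B=\Gamma^{1/T},$$
$$h=\lceil4\ln(2MT)\rceil,\qquad \tau_t=\sqrt{2R}\,T\nu\,B^{T-t}\quad(0\le t\le T). \tag{3}$$

**Algorithm 1: Annealed Screening**

*Input:* $X$, $y$, $A$, $\nu$, $q$. *Output:* a feature set $D$ and coefficients $\hat\beta$.

1. Set $D_0=\emptyset$ and $\ell_j=0$ for all $j$.
2. For $t=1,\dots,T$:
   - **Sample.** Draw $u$ uniformly from $[0,1]$. Form $D_t$ from $D_{t-1}$ by adding every $j$ with $\ell_j=q$, and every other $j$ independently with probability $1-\exp(-uR^{\ell_j}/M)$.
   - **Project.** Draw $g_t\in\mathbb R^N$ and $\Omega_t\in\mathbb R^{N\times h}$ with independent standard normal entries. Set $r_t=(I-P_{D_t})(y+\tau_tg_t)$ and $G_t=(I-P_{D_t})\Omega_t$.
   - **Promote.** Add one to $\ell_j$ for every $j$ with $|X_j^Tr_t|>4\tau_t\|G_t^TX_j\|$.
3. Return $D=D_T$ and a least squares fit $\hat\beta$ of $y$ on the columns in $D$.

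A feature in $D_t$ is not promoted, since both sides of its test vanish. Hence no level exceeds $q$.

The noise has a specific role. The working set depends on $y$, so its span could cancel the correlation between the residual and a relevant feature. To do so reliably, it would have to encode that feature's coefficient accurately. With the noise, a pass that reveals much about a coefficient is also likely to promote the corresponding feature, and a feature can be promoted only $q$ times.

### 2.2 Some Implementation Details

The promotions of iteration $t$ are evaluated while the columns are read in iteration $t+1$. Those of iteration $T$ are not needed. The algorithm therefore makes $T$ passes.

Levels need not be stored, because they can be recomputed from the pairs $(r_t,G_t)$ when a column arrives. The total cost is
$$O\big(q^4MN\ln(qM)+N|D|^2\big)$$
arithmetic operations, and $O(N(|D|+Th))$ numbers are stored. Neither $k$ nor $\phi$ is an input.

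### 2.3 Examples and Variants

**Perturbed coefficients.** Let $\beta^*_j=\bar\beta_j(1+\rho\xi_j)$, where $\bar\beta$ is any $k$-sparse vector and $0<\rho\le1$. If the $\xi_j$ are uniform on $[-1/2,1/2]$ and independent of each other and of $\varepsilon$, then (1) holds with $\phi=2/\rho$.

**Sub-Gaussian noise.** Suppose $\mathbb E e^{v^T\varepsilon}\le e^{\sigma^2\|v\|^2/2}$ for all $v$. By [23], $\Pr\{\|P_D\varepsilon\|^2>\sigma^2(2|D|+3x)\}\le e^{-x}$. Taking $x=|D|\ln(2M/\delta)$ and summing over nonempty $D$ gives (2) with $\nu^2=5\sigma^2\ln(2M/\delta)$. Without noise, any $\nu>0$ is valid.

**Piecewise linear responses.** The additive models of [1] are linear in a dictionary of hat functions. The theorem below applies to that dictionary when the nonzero basis coefficients are generic, with $k$ counting those coefficients.

### 2.4 Screening and Consistency Theorem

**Theorem 2.1.** *There is an absolute constant $C$ with the following property. Let $X$ be any design with $\|X_j\|\le1$, let $\beta^*$ be $\phi$-generic with $\|\beta^*\|_\infty\le A$, and assume (2). Put*
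$$n=\frac{(k\phi)^2}{\delta^3}\;\Gamma^{4/q}\,\big(C\ln(q\Gamma)\big)^{q^2}.$$
*With probability at least $1-3\delta$ over $\beta^*$, $\varepsilon$ and the algorithm, the following hold after $q^2$ passes.*

*(i) $|D|\le n$.*

*(ii) $\|X\hat\beta-X\beta^*\|^2\le2\nu^2n$.*

*(iii) Suppose that $\|Xv\|^2\ge\lambda\|v\|^2$ for some $\lambda>0$ and all $v$ with at most $n+1$ nonzero entries. If $\min_{j\in S^*}|\beta^*_j|>2\nu\sqrt{n/\lambda}$, then $S^*\subset D$, and the $k$ largest entries of $|\hat\beta|$ are exactly those in $S^*$.*

All proofs follow the references.

Fix $\phi$, $\delta$ and $\eta$, and suppose $\Gamma\le M^{O(1)}$. Then $q=O(1/\eta)$ gives $n\le k^2M^{\eta/2}$ for large $M$. For sub-Gaussian noise, dividing (ii) by $N$ gives the rate in the abstract. The choice $q\asymp(\ln\Gamma/\ln\ln\Gamma)^{1/3}$ gives $n=k^2M^{o(1)}$ with $o(\ln M)$ passes.

The eigenvalue $\lambda$ appears only in (iii), where some condition is needed to make the support identifiable.

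## 3 The Price of Few Passes

### 3.1 The Computational Model

A *$p$-pass algorithm with $s$ bits* reads the columns in the order $1,\dots,M$, does so $p$ times, and carries $s\ge1$ bits from one column to the next. It has free access to $y$ and to a random tape, and its computation is unrestricted. Its output is determined by $y$, the tape and the final $s$ bits.

For the lower bounds, it may also keep unlimited notes beside each column, accessible while that column is being read. Storing one coefficient per feature is therefore free. The model does not include random access to the columns.

### 3.2 Lower Bounds

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Let $p\ge1$, $L=p+1$ and $k\ge L$. Consider a $p$-pass algorithm with $s$ bits, where $ps\le M/(800k^3)$, that outputs at most $M/(20k)$ features.*

*In each case below there are a covariance $\Sigma$ with unit diagonal, a support of size $k$, and a coefficient law with the listed properties, on which the algorithm fails in this sense. If $X$ has independent $\mathcal N(0,\Sigma)$ rows, $\beta^*$ is independent of $X$, and $y=X\beta^*$, then the output contains $S^*$ with probability at most $3/10$.*

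*(i) Assume $\phi\ge5$ and $N\le c(k\phi)^2/L^6$. The coefficients are $\phi$-generic and lie in $[1/2,3L/2]$, and $\lambda_{\min}(\Sigma)\ge5/(2\phi)$.*

*(ii) Assume $N\le ck^{3/2}/L^6$. The coefficients are independent and $2$-generic and lie in $[1/2,3L/2]$, and $\lambda_{\min}(\Sigma)\ge1/2$.*

*(iii) Assume $k=L$, with $N$ arbitrary. The coefficients are independent and $2$-generic and lie in $[(8N)^{-p/2},2]$, and $\Sigma=I$.*

*(iv) Assume $k=L$, with $N$ arbitrary. The coefficients are the fixed numbers $1,\dots,L$, and $\lambda_{\min}(\Sigma)\ge2/(L+1)^2$.*

On Gaussian designs with unit variances and $\lambda_{\min}(\Sigma)\ge1/2$, basis pursuit recovers all $k$-sparse vectors with high probability from $O(k\log M)$ observations [24]. Part (i) with $\phi=5$ and part (ii) therefore measure the cost of the computational restriction alone. The bounds depend polynomially on $p$, so they lose only logarithmic factors when $p$ is polylogarithmic in $M$.

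Part (iii) shows that a bound on the coefficient range is needed. Part (iv) shows that genericity cannot be dropped.

### 3.3 The Quadratic Law

**Corollary 3.2.** *Fix $\gamma\ge1$ and let $M\to\infty$, with $\phi\ge5$ and $k\phi\le M^{1/10}$. Consider all noiseless problems in which:*

- *$X$ has independent $\mathcal N(0,\Sigma)$ rows, with $\Sigma_{jj}=1$ and $\lambda_{\min}(\Sigma)\ge M^{-\gamma}$;*
- *$\beta^*$ is $\phi$-generic, independent of $X$, and has $k$ nonzero entries with magnitudes in $[M^{-\gamma},M^\gamma]$.*

*The algorithm knows $k$, $\phi$ and $\gamma$, but not $\Sigma$.*

*(i) Fix $0<\eta\le1/30$. If $N\ge(k\phi)^2M^\eta$, an algorithm with $O(\gamma^2/\eta^2)$ passes and $\sqrt M$ bits outputs $S^*$ with probability $1-o(1)$ on every such problem.*

*(ii) Fix $p$ and let $k>p$. If $N\le c(k\phi)^2/(p+1)^6$, then for large $M$, every $p$-pass algorithm with $\sqrt M$ bits outputs $S^*$ with probability at most $3/10$ on some such problem.*

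By Theorem 3.1(iii), any algorithm achieving part (i) for all such $k$ needs at least $2\gamma/\eta$ passes.

## 4 Conclusion and Future Work

For generic sparse linear models with a polynomial signal-to-noise ratio, annealing handles arbitrary correlation in a constant number of passes. In the regime of Corollary 3.2, its sample complexity is quadratic in $k\phi$, and this is optimal up to $M^\eta$ among all algorithms with those resources.

Three questions remain open. The number of passes lies between order $1/\eta$ and order $1/\eta^2$. For independent coefficients with constant $\phi$, the exponent of $k$ lies between $3/2$ and $2$. The upper bound is proved only for the linear model, and does not cover the classification and ranking losses of [1]. Our constants are large, and we make no claim about practical performance.

## Screening and Consistency Proofs

*Proof of Theorem 2.1.* We measure distances to the working set in units of the temperature:
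$$d_j(t)=\frac{\|(I-P_{D_t})X_j\|}{\tau_t},\qquad F_t=\sum_{j\in S^*}|\beta^*_j|\,d_j(t).$$
The sets $D_t$ increase and $\tau_0\ge A$. Therefore
$$d_j(0)\le\frac1A,\qquad d_j(t)\le B\,d_j(t-1),\qquad \|(I-P_{D_t})X\beta^*\|\le\tau_tF_t. \tag{4}$$
In the analysis, the promotions of iteration $T$ are also carried out.

The first lemma shows that, for most values of its coefficient, a feature stays close to the working set as the temperature falls.

**Lemma A.1.** *Fix $j$ and $y_0\in\mathbb R^N$. Let $\mathbb E_b$ denote expectation over Algorithm 1 run on $y=y_0+bX_j$. For $0\le t\le T$,*
$$\int_{-A}^A\mathbb E_b\,d_j(t)\,db\le\Lambda:=5(2B)^q(5\sqrt h)^T.$$

*Proof.* Give $b$ the auxiliary law $\mathcal N(0,A^2)$. Write $d_t=d_j(t)$ and
$$J_t=A^{-2}+\sum_{i=1}^td_i^2,\qquad \omega_t=\sqrt{J_t/J_{t-1}}.$$
By (4), $d_t\le Bd_{t-1}\le B\sqrt{J_{t-1}}$, so $\omega_t\le2B$.

Let $\mathcal H_t$ consist of $D_1,\dots,D_t$ and the pairs $(r_i,G_i)$ with $i<t$. Given $\mathcal H_i$ and $b$, the vector $r_i$ is Gaussian with mean $(I-P_{D_i})(y_0+bX_j)$ and covariance $\tau_i^2(I-P_{D_i})$. Its log-likelihood is quadratic in $b$, with leading term $-b^2d_i^2/2$. The conditional laws of $D_i$ and $G_i$ given their past do not involve $b$. Hence the law of $b$ given $\mathcal H_t$ is Gaussian with variance $1/J_{t-1}$.

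Suppose $d_t>0$, and let $e_j$ be the unit vector along $(I-P_{D_t})X_j$. Feature $j$ is promoted exactly when $|z|>4\chi$, where
$$z=\frac{e_j^Ty_0}{\tau_t}+b\,d_t+e_j^Tg_t,\qquad \chi=\|\Omega_t^Te_j\|.$$
Given $\mathcal H_t$, the variable $z$ is Gaussian with variance $1+d_t^2/J_{t-1}=\omega_t^2$. It is independent of $\chi$, and $\mathbb E\chi\le\sqrt h$. Whatever the mean of $z$,
$$\Pr\{j\text{ is not promoted}\mid\mathcal H_t\}\le\frac{8\sqrt h}{\sqrt{2\pi}\,\omega_t}\le\frac{4\sqrt h}{\omega_t}. \tag{5}$$
If $d_t=0$, then $\omega_t=1$ and (5) is trivial.

Let $\ell(t)$ be the level of $j$ after iteration $t$, and put $Y_t=A\sqrt{J_t}\,(2B)^{-\ell(t)}$. Then $Y_0=1$, and (5) gives
$$\mathbb E[Y_t\mid\mathcal H_t]\le Y_{t-1}\,\omega_t\Big(\frac1{2B}+\frac{4\sqrt h}{\omega_t}\Big)\le5\sqrt h\;Y_{t-1}.$$
Since $\ell(t)\le q$ and $d_t\le\sqrt{J_t}$, we obtain $\mathbb E[Ad_t]\le(2B)^q(5\sqrt h)^T$. The auxiliary density is at least $1/(5A)$ on $[-A,A]$, which proves the lemma. $\square$

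Apply the lemma conditionally on $\varepsilon$ and the other coefficients. With (1), it gives $\mathbb E[|\beta^*_j|d_j(t)]\le\phi\Lambda$ for $j\in S^*$. By Markov's inequality, with probability at least $1-\delta$,
$$\max_{0\le t\le T}F_t\le\bar F:=2Tk\phi\Lambda/\delta. \tag{6}$$

The second lemma limits the number of promotions. Let $w_j=R^{\ell_j}/M$ be the weight of $j$ at the start of iteration $t$, and let $W_t=\sum_jw_j$. Thus $W_1=1$, and a feature at level $q$ has weight $1$. Define
$$\Delta_j(D)=\|P_{D\cup\{j\}}y\|^2-\|P_Dy\|^2.$$
Until the end of Part (i), fix $\beta^*$ and a noise vector satisfying the inequalities in (2). Write $\mathbb E_t$ for expectation given everything before iteration $t$.

**Lemma A.2.** *We have $\mathbb E_t|D_t|\le|D_{t-1}|+W_t$ and*
$$\mathbb E_t\sum_jw_j\Delta_j(D_t)\le2\tau_{t-1}^2F_{t-1}^2+2\nu^2\big(|D_{t-1}|+W_t\big).$$

*Proof.* Start from $D(0)=D_{t-1}\cup\{j:\ell_j=q\}$. Let each other feature join after an independent exponential time of rate $w_j$, and let $D(u)$ be the set at time $u$. Then $D_t$ has the law of $D(u)$ at an independent uniform time in $[0,1]$. Also $\mathbb E_t|D(1)|\le|D_{t-1}|+W_t$, which gives the first claim.

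The forward equation of this finite Markov chain is
$$\frac{d}{du}\,\mathbb E_t\|P_{D(u)}y\|^2=\mathbb E_t\sum_jw_j\Delta_j(D(u)).$$
Integrating over $[0,1]$ and using $D_{t-1}\subset D(0)\subset D(1)$,
$$\mathbb E_t\sum_jw_j\Delta_j(D_t)\le\mathbb E_t\|(P_{D(1)}-P_{D_{t-1}})y\|^2\le2\|(I-P_{D_{t-1}})X\beta^*\|^2+2\,\mathbb E_t\|P_{D(1)}\varepsilon\|^2.$$
Now apply (4) and (2). $\square$

**Part (i):** Condition also on $D_t$. A feature in the span of $D_t$ is not promoted. For any other feature, define $e_j$ and $\chi$ as in Lemma A.1, so that $\Delta_j(D_t)=(e_j^Ty)^2$.

If $\Delta_j(D_t)\le\tau_t^2$, promotion requires $|e_j^Tg_t|>4\chi-1$. In that case either $\chi<\sqrt h/2$ or $|e_j^Tg_t|>\sqrt h$. The chi-squared Chernoff bound and the Gaussian tail bound give each event probability at most $e^{-h/4}$. So in all cases
$$\Pr\{j\text{ is promoted}\}\le\frac{\Delta_j(D_t)}{\tau_t^2}+\frac1{MT}.$$

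A promotion increases the total weight by at most $Rw_j$. We have $R\le M$, and (3) gives $2R\nu^2/\tau_t^2\le T^{-2}$. Lemma A.2 then yields
$$\mathbb E_tW_{t+1}\le\Big(1+\frac1T\Big)W_t+\frac{|D_{t-1}|+W_t}{T^2}+2RB^2F_{t-1}^2.$$
Put $\Phi_t=W_{t+1}+|D_t|/T$, so that $\Phi_0=1$. Adding the bound on $\mathbb E_t|D_t|/T$ gives
$$\mathbb E_t\Phi_t\le(1+1/T)^2\,\Phi_{t-1}+2RB^2F_{t-1}^2.$$

Let $I_t$ be the indicator that $F_0,\dots,F_{t-1}\le\bar F$, with $I_0=1$. It is determined before iteration $t$, and $I_t\le I_{t-1}$. Multiplying by $I_t$ and iterating,
$$\mathbb E[I_T\Phi_T]\le e^2(1+2TRB^2\bar F^2)\le23\,TRB^2\bar F^2.$$
Combine Markov's inequality with (2) and (6). With probability at least $1-3\delta$, those two events hold and
$$|D|\le T\Phi_T\le n_0:=23\,T^2RB^2\bar F^2/\delta.$$
Substituting $\bar F$ and $\Lambda$,
$$n_0=2300\,T^4\,4^q(25h)^T\,RB^{2q+2}\,(k\phi)^2/\delta^3.$$
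For $q\ge2$ we have $RB^{2q+2}\le\Gamma^{3/q+2/q^2}\le\Gamma^{4/q}$. Also $2300\,T^44^q(25h)^T\le(C\ln(q\Gamma))^T$ for an absolute $C$. Thus $n_0\le n$.

**Part (ii):** On the same event, $\tau_T^2\bar F^2=2RT^2\nu^2\bar F^2\le\nu^2n$. Since $X\hat\beta=P_Dy$,
$$\|X\hat\beta-X\beta^*\|^2=\|(I-P_D)X\beta^*\|^2+\|P_D\varepsilon\|^2\le\tau_T^2\bar F^2+\nu^2|D|\le2\nu^2n.$$

**Part (iii):** If $j\in S^*\setminus D$, the eigenvalue condition gives $\|(I-P_D)X_j\|\ge\sqrt\lambda$. Then $|\beta^*_j|\sqrt\lambda\le\tau_TF_T\le\nu\sqrt n$, contrary to the hypothesis. Hence $S^*\subset D$, and
$$\sqrt\lambda\,\|\hat\beta-\beta^*\|\le\|P_D\varepsilon\|\le\nu\sqrt n.$$
So $|\hat\beta_j|>\nu\sqrt{n/\lambda}$ on $S^*$, and $|\hat\beta_j|\le\nu\sqrt{n/\lambda}$ elsewhere. $\square$

## Lower Bound Proofs

We hide $k$ relevant columns $V_1,\dots,V_k$ among independent standard Gaussian columns. Form $k$ consecutive blocks of $m_0=\lfloor M/k\rfloor$ columns, and place $V_j$ at an independent uniform position $a_j$ in block $j$. Any leftover columns come last.

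Each $j$ has a group $g(j)\in\{1,\dots,L\}$, and group $L$ is nonempty. Blocks are stored in decreasing order of their group. The next lemma gives a condition under which a pass can uncover only one new group.

**Lemma B.1.** *Suppose $(y,V_1,\dots,V_k)$ has $N$ independent, identically distributed, centered Gaussian rows, and the entries of each $V_j$ have unit variance. For $g(j)\ge2$, let*
$$O_j=\big(y,\ (V_i)_{g(i)\le g(j)-2}\big),$$
*and let $c_j$ be the multiple correlation between an entry of $V_j$ and the same row of $O_j$. If $Nc_j^2\le1/2$ for all such $j$, an algorithm as in Theorem 3.1 outputs all $k$ positions with probability at most $1/5$.*

*Proof.* Fix the random tape and the leftover columns. Treat each block as a player, who announces the $s$-bit state after the block is read. A message is a function of $y$, the player's block and the earlier messages. This also covers notes kept beside the columns.

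*Stage 1: the law of the messages.* Let $\mu$ be the standard Gaussian law of a block, and put $U_j=(a_j,V_j)$. For a message sequence $\pi$, let $\mathcal A_j(\pi,y)$ be the set of blocks that would produce all of player $j$'s messages in $\pi$. Suppressing $y$, define
$$\bar\psi_j(\pi)=\mu(\mathcal A_j),\qquad \psi_j(\pi;a,v)=\mu(\mathcal A_j\mid\text{column }a\text{ equals }v).$$
Given $y$ and $U=(U_1,\dots,U_k)$, the blocks are independent. So the true law of the transcript is
$$\mathsf P(\pi\mid y,U)=\prod_j\psi_j(\pi;U_j).$$

*Stage 2: a comparison law.* Define $\mathsf Q$ with the same law of $(y,U)$ and the following rule. After history $\pi$, in pass $t$, player $j$ sends message $x$ with probability
$$\frac{\bar\psi_j(\pi x)}{\bar\psi_j(\pi)}\quad\text{if }t<g(j),\qquad\qquad\frac{\psi_j(\pi x;U_j)}{\psi_j(\pi;U_j)}\quad\text{if }t\ge g(j).$$
If a denominator vanishes, the player sends a fixed message. We call messages of the first kind *blind*.

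A player in group $L=p+1$ is always blind. Under $\mathsf Q$, its position is therefore independent of the output. Since $m_0\ge M/(2k)$, the success probability under $\mathsf Q$ is at most $M/(20km_0)\le1/10$.

Let $\pi_j$ be the transcript through the last blind message of $j$, taken to be empty if $g(j)=1$. Put
$$\zeta_j=\psi_j(\pi_j;U_j)/\bar\psi_j(\pi_j).$$
The message probabilities telescope, giving $\mathsf P/\mathsf Q=\prod_j\zeta_j$ wherever $\mathsf Q>0$. If some $\zeta_j$ is zero, both sides vanish. Consequently the total variation distance satisfies
$$\mathrm{TV}(\mathsf P,\mathsf Q)=\mathbb E_{\mathsf Q}\Big(1-\prod_j\zeta_j\Big)_+\le\sum_j\mathbb E_{\mathsf Q}(1-\zeta_j)_+. \tag{7}$$

*Stage 3: bounding each term.* Terms with $g(j)=1$ vanish, so fix $j$ with $g(j)\ge2$. In passes up to $g(j)-2$, only groups up to $g(j)-2$ send messages that are not blind. In pass $g(j)-1$, all players up to and including $j$ are blind, because of the storage order.

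Thus, under $\mathsf Q$, the prefix $\pi_j$ is generated from $O_j$ and from randomness independent of $(O_j,U_j)$. Let $\mathsf Q'$ be the product of the marginal laws of $(O_j,\pi_j)$ and $U_j$. The density of their joint law with respect to $\mathsf Q'$ is the Gaussian likelihood ratio of $(O_j,V_j)$ against independence.

For one row, this ratio has second moment $(1-c_j^2)^{-1}$. For $N$ rows, it has second moment $(1-c_j^2)^{-N}\le2$. By Cauchy–Schwarz,
$$\mathbb E_{\mathsf Q}(1-\zeta_j)_+\le\big(2\,\mathbb E_{\mathsf Q'}(1-\zeta_j)_+^2\big)^{1/2}. \tag{8}$$

For fixed $(y,\pi_j)$ and $a_j=a$, the function $v\mapsto\zeta_j$ is the density of column $a$ under $\mu(\cdot\mid\mathcal A_j)$, relative to the standard Gaussian. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Averaging over $a$,
$$\mathbb E_{U_j}[\zeta_j\ln\zeta_j]\le\frac1{m_0}\ln\frac1{\bar\psi_j(\pi_j)},\qquad \mathbb E_{U_j}\zeta_j=1.$$
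The number $\bar\psi_j(\pi_j)$ is the product of the conditional probabilities of at most $p$ blind messages. Each takes at most $2^s$ values, so $\mathbb E\ln(1/\bar\psi_j(\pi_j))\le ps\ln2$.

The inequality $(1-x)_+^2\le2(x\ln x-x+1)$ now gives $\mathbb E_{\mathsf Q'}(1-\zeta_j)_+^2\le2ps/m_0$. By (7) and (8),
$$\mathrm{TV}(\mathsf P,\mathsf Q)\le2k\sqrt{ps/m_0}\le\sqrt{8k^3ps/M}\le1/10.$$
Adding the success probability under $\mathsf Q$ proves the lemma. $\square$

*Proof of Theorem 3.1.* In each case we give a coefficient law under which the hypothesis of Lemma B.1 holds with probability at least $9/10$. The success probability, averaged over the positions, is then at most $3/10$. Some fixed choice of positions attains this bound, and it determines $\Sigma$ and $S^*$.

Parts (i), (ii) and (iv) use one construction, which we describe for a single row. Put $m=\lfloor k/L\rfloor\ge k/(2L)$ and assign $m$ indices to each group. Take independent standard normals $v_1,\dots,v_{L+1}$ and $Z_j$. For $j$ in group $g$, set
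$$V_j=\frac{(v_g-v_{g+1})/\sqrt2+\alpha Z_j}{\sqrt{1+\alpha^2}},\qquad \beta^*_j=(L+1-g)(1+\rho\xi_j),$$
where $\alpha\ge0$, $0\le\rho\le1$ and $|\xi_j|\le1/2$.

Each of the remaining $k-Lm$ indices joins group 1, with an independent standard normal $V_j$ and an independent coefficient uniform on $[1,2]$. These indices are excluded from the sums below and do not affect the estimates. The private terms $Z_j$ ensure that $\lambda_{\min}(\Sigma)\ge\alpha^2/(1+\alpha^2)$.

Let $\Xi_g$ be the sum of the $\xi_j$ in group $g$. The sum of the coefficients in that group is
$$H_g=(L+1-g)(m+\rho\,\Xi_g),\qquad H_{L+1}=0.$$
Condition on $\beta^*$ and write $\tilde y=\sqrt{1+\alpha^2}\,y$. For $j$ in group $g\ge2$,
$$\sqrt{1+\alpha^2}\;\mathrm{Cov}(\tilde y,V_j)=H_g-\tfrac12(H_{g-1}+H_{g+1})+\alpha^2\beta^*_j.$$
The terms proportional to $m$ cancel, because $L+1-g$ is linear in $g$.

Both $V_j$ and $v_{L+1}$ are independent of the features in groups up to $g-2$. The coefficient of $v_{L+1}$ in $\tilde y$ is $-H_L/\sqrt2$. Hence the variance of $\tilde y$ given those features is at least $H_L^2/2\ge m^2/8$. It follows that
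$$c_j\le\frac{\sqrt8\,L\big(2\rho\max_g|\Xi_g|+\tfrac32\alpha^2\big)}{m\sqrt{1+\alpha^2}}. \tag{9}$$

**Part (i):** Take $\rho=\alpha^2=5/\phi$. Independently in each group, draw $\xi\in[-1/2,1/2]^m$ with density proportional to $\exp(-|\sum_j\xi_j|)$.

Given the other coordinates, the density of $\xi_j$ varies by a factor of at most $e$ on an interval of length one. It is therefore at most $e$. So $|b|f(b)\le3e/(2\rho)\le\phi$, and $\beta^*$ is $\phi$-generic.

The density of a sum of independent centered uniforms is symmetric and nonincreasing in $|x|$. The density of $\Xi_g$ is proportional to this density times $e^{-|x|}$. Hence $\mathbb E|\Xi_g|$ is at most its value under the Laplace law, which is $1$. With probability at least $9/10$ we have $\max_g|\Xi_g|\le10L$, and then (9) gives
$$c_j\le61L^2\rho/m\le610L^3/(k\phi).$$
Thus $Nc_j^2\le1/2$ if $c$ is small enough. Finally, $\alpha^2/(1+\alpha^2)\ge5/(2\phi)$.

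**Part (ii):** Take $\rho=1$, $\alpha^2=\sqrt m$, and independent uniform $\xi_j$. With probability at least $9/10$ we have $\max_g|\Xi_g|\le10L\sqrt m$. Then (9) gives $c_j\le61L^2m^{-3/4}$. Since $m\ge k/(2L)$, the assumption on $N$ gives $Nc_j^2\le1/2$ for small $c$.

**Part (iii):** Let the $V_j$ be independent standard normals, with $g(j)=j$. Set $\beta^*_j=b_j(8N)^{-(j-1)/2}$, with $b_j$ independent and uniform on $[1,2]$. Given $V_1,\dots,V_{j-2}$, the variance of $y$ is at least $(\beta^*_{j-1})^2$. So $c_j\le\beta^*_j/\beta^*_{j-1}\le(2N)^{-1/2}$.

**Part (iv):** Take $m=1$ and $\rho=\alpha=0$. Then $c_j=0$ by (9). The covariance of the relevant features is tridiagonal, with diagonal $1$ and off-diagonal $-1/2$. Its smallest eigenvalue is $1-\cos(\pi/(L+1))\ge2/(L+1)^2$. $\square$

## Proof of the Quadratic Law

**Part (i):** Use the first $N_0=\lceil(k\phi)^2M^\eta\rceil$ rows, and divide $X$ and $y$ by $2\sqrt{N_0}$. Choose
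$$A=M^\gamma,\qquad\nu=M^{-2\gamma-1},\qquad\delta=M^{-\eta/10},\qquad q=\lceil10(3\gamma+1)/\eta\rceil.$$
Then $\Gamma=M^{3\gamma+1}$, and for large $M$ the bound in Theorem 2.1 satisfies $n\le(k\phi)^2M^{0.8\eta}$. In particular, $n\ln M=o(N_0)$.

The singular values of an $N_0\times d$ standard Gaussian matrix, $d\le N_0$, lie within $\sqrt d+x$ of $\sqrt{N_0}$ with probability at least $1-2e^{-x^2/2}$ [25]. Take $x=\sqrt{N_0}/4$ and a union bound over sets of at most $n+1$ columns. With probability $1-o(1)$, all scaled columns have norm at most $3/4$, and all these submatrices have smallest singular value at least $M^{-\gamma/2}/4$.

To store columns in bits, round each entry to a multiple of $M^{-3\gamma-4}$ as it is read. The rounded design $\tilde X$ is independent of $\beta^*$. Its columns have norm at most $1$, and it satisfies the eigenvalue condition of Theorem 2.1(iii) with $\sqrt\lambda=M^{-\gamma/2}/5$. Moreover, $2\nu\sqrt{n/\lambda}=o(M^{-\gamma})$. So Algorithm 1, run on $(\tilde X,\tilde X\beta^*)$, returns $D\supset S^*$ with $|D|\le n$, with probability $1-o(1)$.

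The actual response satisfies $\|y-\tilde X\beta^*\|\le\nu/M$. The loop sees the response only through $T$ Gaussian perturbations, each of scale at least $T\nu$. Replacing $\tilde X\beta^*$ by $y$ therefore changes the law of $D$ by at most $1/M$ in total variation. When $D\supset S^*$ and $|D|\le n$,
$$\|\hat\beta-\beta^*\|\le\frac{\nu}{M\sqrt\lambda}=o(M^{-\gamma}),$$
so the $k$ largest magnitudes identify $S^*$.

Abort if a scaled column has norm above $3/4$ or the working set exceeds $n$. The state consists of the rounded columns in the working set, their indices, and the passes in which they entered. Everything else can be recomputed from these, $y$ and the random tape. The state takes
$$O(nN_0\ln M)\le M^{2/5+2\eta}\le\sqrt M$$
bits for large $M$. The number of passes is $q^2=O(\gamma^2/\eta^2)$.

**Part (ii):** We may assume the algorithm outputs at most $k$ features. Since $k\le M^{1/10}$ and $p$ is fixed, $p\sqrt M\le M/(800k^3)$ and $k\le M/(20k)$ for large $M$. The problem supplied by Theorem 3.1(i) belongs to the stated class. $\square$
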